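# AN OPTIMALITY THEOREM FOR RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asymptotic theory of random search predicts how a model's score improves with tuning effort. It leaves open whether the same effort could be better spent: grids, Latin hypercubes, and Sobol sequences all spread their points more evenly than independent draws do. We prove that, with many hyperparameters, this evenness buys almost nothing. Suppose the score is locally quadratic, with normal seed noise, and that the optimum's location and orientation are not known exactly. As the budget grows, no space-filling design raises the probability of reaching a target score above that of random search by more than $O((\log d)^{3/2}/\sqrt d)$, where $d$ is the nominal number of hyperparameters. This holds whatever the effective number is. On a box with few effective hyperparameters, the gap is exponentially small in $d$, and exponential decay is the best possible. The converse holds there as well: any such design without near-duplicates, including grid search, has the same limit law as random search up to that error. A deterministic design that is not space-filling loses to random search on some problem. Along the way, we determine the sharp constant in a covering problem of Erdős, Few, and Rogers: equal balls of density $V$ cover at most $1-e^{-V}+o(1)$ of high-dimensional space.

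# 1 INTRODUCTION

Hyperparameter searches often run in parallel, with every configuration chosen before any score is seen. The standard choice is random search. Its usual justification is that only a few hyperparameters matter, so a grid wastes its budget repeating their values (Bergstra & Bengio, 2012). The same reasoning suggests that a quasi-random design should do better still (Bousquet et al., 2017).

*An Asymptotic Theory of Random Search for Hyperparameters in Deep Learning* (Anonymous; see also Lourie et al., 2025) supplies a model in which to settle the matter. Near the optimum, the score is a quadratic of rank $\gamma$ plus normal noise, and the *noisy quadratic distribution* then determines the tuning curve. That derivation relies on independent draws. So, does the curve measure the difficulty of the problem, or only the weakness of the algorithm?

We show that it measures the problem. Nothing in the model aligns the Hessian with the coordinate axes, and any uncertainty about its orientation scrambles the fine structure of a design. When few directions matter, the many unimportant ones do the scrambling. When many directions matter, uncertainty about the optimum's location is enough. One of the two counts is always at least $d/2$, so together the cases cover every rank.

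---

**An Optimality Theorem for Random Search**

For large budgets and many hyperparameters:

**Optimality.** No space-filling design does appreciably better than random search, at any rank.

**Universality.** When many directions are unimportant, every space-filling design without near-duplicates follows the tuning curve of random search.

---

# 2 AN ASYMPTOTIC THEORY OF NONADAPTIVE SEARCH

We state the result first, then explain its two halves. Complete proofs appear in §A.

## 2.1 FORMALIZING NONADAPTIVE SEARCH

Let $\mathbb X\subset\mathbb R^d$ be a compact search space, with $d\ge2$, and let $\nu$ be a probability density on it.

**The surface.** Fix the effective number of hyperparameters, $1\le\gamma\le d$, and let $D=d-\gamma$. For an affine map $\theta(x)=Ax-z$ from $\mathbb R^d$ to $\mathbb R^\gamma$, the mean score is
$$g_\theta(x)=\beta-\ell(\theta(x)).$$
Here $\ell$ is measurable, $\ell(w)/|w|^2\to1$ as $w\to0$, and $\inf_{w\neq0}\ell(w)/|w|^2>0$. Every quadratic of rank $\gamma$ with maximum $\beta$ has this form. We draw $\theta=(A,z)$ from a *prior*, which may be any distribution with a density. The designer may know the prior, and it may lie in an arbitrarily small neighborhood of an axis-aligned surface.

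**The design.** For each budget $n$, a *design* chooses $x_1,\dots,x_n\in\mathbb X$, possibly at random, independently of $\theta$. Call a point *$M$-crowded* if more than $M$ design points lie within distance $n^{-1/d}$ of it. The design is *space-filling* if:

1. its empirical distribution converges weakly to $\nu$, in probability; and
2. $\epsilon_M:=\limsup_n\mathbb E[\text{fraction of points that are $M$-crowded}]$ tends to $0$ as $M\to\infty$.

It is also *separated* if, for every $K$, the expected fraction of points with another point within distance $Kn^{-1/\gamma}$ tends to $0$.

On a box, grids, stratified samples, and Latin hypercubes are space-filling, and separated when $\gamma<d$. Indeed, in each a point has $O(nr^d)$ other points within distance $r$ on average. Sobol and Halton sequences are space-filling, since they equidistribute and put boundedly many points in each cube of volume $1/n$.

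**The outcome.** The best regret has order $\delta^2$, where $\delta=n^{-1/\gamma}$. We put the seed noise on that scale, so that both sources of variation matter:
$$Y_i=g_\theta(x_i)+s\delta^2E_i,\qquad s\ge0,$$
with independent standard normal $E_i$. For $t\in\mathbb R$, the *miss probability* is
$$m_n=\mathbb P\Big(\max_{i\le n}Y_i\le\beta-t\delta^2\Big).$$
As $t$ varies, it gives the distribution of the best score, and hence the tuning curve.

Let $\lambda(\theta)$ be the density of $AX$ at $z$ when $X\sim\nu$, and let $\kappa_\gamma$ be the volume of the unit ball in $\mathbb R^\gamma$. Under random search from $\nu$, the number of runs that beat the target is binomial given $\theta$. Therefore its miss probability tends to
$$m_*=\mathbb E\,e^{-V(\theta)},\qquad V(\theta)=\lambda(\theta)\,\kappa_\gamma\,\mathbb E(t+sE_1)_+^{\gamma/2}.\tag{1}$$
The integrand is the limit of $F(y)^n$ for a noisy quadratic $F$.

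**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $d,\gamma,\nu,\ell,s,t$, every prior, and every space-filling design.*

*(i) Optimality:*
$$\liminf_{n\to\infty}m_n\ \ge\ m_*-C\,\frac{(\log d)^{3/2}}{\sqrt d}.$$

*(ii) Universality: if $D\ge1$ and the design is separated, then*
$$\limsup_{n\to\infty}|m_n-m_*|\ \le\ C\,\frac{(\log(D+1))^{3/2}}{\sqrt D}.$$

*(iii) Suppose $D\ge1$, $\mathbb X$ is a convex body, $\nu$ is uniform, and $V(\theta)\le\sqrt D$ almost surely. Then both error terms can be replaced by $Ce^{-D/70}$.*

The restriction on $V$ in (iii) only omits targets that random search misses with probability below $e^{-\sqrt D}$.

To read the theorem in terms of cost, take a prior concentrated near one surface. Random search with $(1+\eta)n$ runs misses with probability about $e^{-(1+\eta)V}$. At the median, an advantage of $\epsilon$ in probability is thus worth about $3\epsilon n$ runs. The fraction of the budget that a design can save vanishes as $d$ grows.

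## 2.2 THE LOW-RANK CASE

The good configurations lie in a thin tube around the $D$-dimensional valley $\{\theta=0\}$. Describe each by its position $x$ along the valley and its magnified offset $w=\theta(x)/\delta$. Replacing $\theta$ by $\theta+\delta L$, for an affine map $L$, barely changes the prior. However, it moves each offset by $L(x)$. In the limit, the points in the tube must therefore be invariant in distribution under all such shears.

A shear can move affinely independent points in unrelated ways. As a result, the expected number of affinely independent $j$-sets among the successful runs is the Poisson value $V^j/j!$ (for a separated design). We know nothing about the dependent sets, and for a lattice they dominate the high moments.

We avoid counting them by running inclusion–exclusion over the independent sets alone. This errs only when the span of an independent set contains a further point. In that event, exchanging one point produces an independent set of a very unusual shape. We do know the distribution of independent sets, so we can show that such shapes are rare.

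## 2.3 THE HIGH-RANK CASE

When $\gamma$ is close to $d$, there are too few shears. The question becomes how much of $\mathbb R^\gamma$ can be covered by balls of density $V$, and we use translations instead.

Move the optimum by a small Gaussian step. On the scale of the step, each ball looks like a half-space. In high dimension, the step can still be long enough to make each half-space unlikely. We prove that unlikely Gaussian half-spaces, however they are arranged, are avoided nearly as often as independent events would be. Jensen's inequality then gives a miss probability of at least $e^{-V}-o(1)$.

# 3 TESTING THE ASSUMPTIONS

**Could a design win by not filling the space?** It would have to lose elsewhere. A deterministic design that matches random search on full-rank quadratics is automatically space-filling (Proposition A.9). Thus, *every* deterministic design either does strictly worse than random search on some problem, for infinitely many budgets, or obeys Theorem 1(i) on all problems.

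**Is an error term needed?** Yes. At every rank, a random lattice beats random search by at least $8^{-d}/4$ on some problem (Proposition A.10). For $\gamma\le d/2$, the largest advantage in the setting of Theorem 1(iii) is therefore $e^{-\Theta(d)}$.

**Must the prior have a density?** Some such condition is needed. If the score depends on exactly one coordinate, a grid tries only $n^{1/d}$ of its values, while a Latin hypercube stratifies it perfectly. Theorem 1(ii) shows that this familiar ranking is fragile. After an arbitrarily small random tilt, both designs behave like random search once $n$ is large.

**What does the theorem leave out?** It sends $n\to\infty$ first and gives no rate in $n$. Its constants are too crude to say anything numerical about five or eight hyperparameters. It does not cover adaptive search, and we do not claim that the rate in (i) is sharp.

# 4 RELATED WORK

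Bergstra & Bengio (2012) traced the success of random search to low effective dimension, and Bousquet et al. (2017) made the case for low-discrepancy designs. Anonymous and Lourie et al. (2025) introduced the model we use and analyzed independent draws. In quantization, random codebooks have asymptotically optimal distortion in high dimension (Zador, 1982). Distortion is too coarse for our question, since doubling the budget changes it by only a factor $2^{-2/\gamma}$.

Poisson limits are known for particular point sets. These include random lattices (Rogers, 1956; Schmidt, 1958), values of random linear forms (Marklof, 2000), and random number partitioning (Borgs et al., 2009). These works anticipate our conclusion for grids. Schmidt's sieve, which also sorts tuples by rank, is the closest precedent for Proposition A.4. The lattice arguments estimate dependent tuples through mean value formulas, which an arbitrary design does not have.

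Our limit process can be viewed as a stationary process of flats. Davidson conjectured that stationary line processes without parallel lines are mixtures of Poisson processes, and Kallenberg (1977) refuted this with a lattice. The moment factorization in Proposition A.3 follows an idea from that literature (see Krickeberg, 1974). Theorem A.6 says that, for our processes, Davidson's prediction for void probabilities is nearly right in high dimension. The change of coordinates in Proposition A.5 is due to Tyler (1987) and Forster (2002).

Erdős, Few & Rogers (1964) proved that equal balls of density one leave a fixed fraction of high-dimensional space uncovered, with a constant below $1/e$. Hoehner & Kur (2025) obtained the sharp constant for antipodal families of spherical caps, when their number is suitably subexponential in the dimension. Theorem A.8 gives the sharp constant in Euclidean space, which to our knowledge is new. Its Gaussian inequality is a one-sided relative of that of Šidák (1967), and uses barycenters as do Szarek & Werner (1999) and Nakamura & Tsuji (2025). Deriving Poisson behavior from invariance under random motions is a classical idea (e.g., Liggett, 1978).

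# 5 CONCLUSION

The noisy quadratic was derived to describe one algorithm. With many hyperparameters, it also bounds what any space-filling design can achieve. When most directions are unimportant, it describes the separated designs as well. In this regime, substantial savings require a better search distribution, exact structural knowledge, or adaptivity.

# A PROOFS & THEOREMS

## A.1 THE LIMIT PROCESS

In §A.1–A.4, the entries of $\theta$ are independent standard normals. The actual prior enters through its integrable density ratio, $r(\theta)$.

Let $\nu_\theta$ be the measure on the valley $\{\theta=0\}$ with density $\nu(x)\det(AA^T)^{-1/2}$ relative to $D$-dimensional volume. Then $z\mapsto\nu_\theta(f)$ is the density of the image of $f\nu$ under $A$. In particular, $\nu_\theta$ has mass $\lambda(\theta)$.

Put $w_i=\theta(x_i)/\delta$, and let $\Xi_n$ be the counting measure of the pairs $(w_i,x_i)$ in $\mathbb R^\gamma\times\mathbb X$. Points always count with multiplicity. The density of $z$ is at most $1$, so for every Borel set $W$:
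$$\mathbb P(w_i\in W\mid A,\text{design})\le|W|/n.\tag{2}$$
Finally, let $h(w)=\mathbb P(|w|^2<t+sE_1)$, so that $V=\lambda\int h$.

**Proposition A.1.** *Every subsequence has a further subsequence along which $(\theta,\Xi_n)$ converges in law, in the vague topology, to some $(\theta,\Xi)$. Along it:*

*(a) $m_n\to\mathbb E[r(\theta)m(\theta)]$, where $m(\theta)=\mathbb E\big[\prod_{(w,x)\in\Xi}(1-h(w))\mid\theta\big]$.*

*(b) Every point of $\Xi$ satisfies $\theta(x)=0$. For every affine $L$, the shear $S_L(w,x)=(w+L(x),x)$ preserves the law of $(\theta,\Xi)$.*

*(c) Given $\theta$, the offsets $w$ form a stationary process of intensity at most $\lambda(\theta)$.*

*Proof.* Equation 2 gives tightness and, by Fatou's lemma, $\mathbb E\,\Xi(W\times\mathbb X)\le|W|$.

(a) We have $m_n=\mathbb E[r\prod_i(1-h_n(w_i))]$, where $h_n(w)=\mathbb P(\ell(\delta w)/\delta^2<t+sE_1)$. By dominated convergence, $h_n\to h$ in $L^1$. The product lies in $[0,1]$, so by approximation we may take $r$ bounded and continuous. By Equation 2, changing $h_n$ by $\epsilon$ in $L^1$ changes the expectation by at most $\epsilon\sup r$, and likewise for $\Xi$. We may therefore replace $h_n$ and $h$ by one continuous, compactly supported function. The functional is then bounded and continuous.

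(b) The first claim follows from $\theta(x_i)=\delta w_i$. For the second, replacing $\theta$ by $\theta+\delta L$ turns $\Xi_n$ into $S_L\Xi_n$, while changing the law of $\theta$ by $o(1)$ in total variation.

(c) Constant maps $L$ give stationarity. Let $p$ be the density of $\theta$, and let $u,k\ge0$ be continuous with compact support. Weak convergence of the design gives:
$$\mathbb E\Big[u(\theta)\sum_ik(w_i)\Big]=\mathbb E\,\frac1n\sum_i\iint(up)(A,Ax_i-\delta w)\,k(w)\,dw\,dA\ \to\ \mathbb E[u\lambda]\int k.$$
Apply Fatou's lemma. $\square$

## A.2 THE LOW-RANK CASE

Assume $D\ge1$. In this subsection, $h:\mathbb R^\gamma\to[0,1]$ may be any integrable function. Let $\mathcal I$ be the $\sigma$-field of events about $(\theta,\Xi)$ that are invariant under translating all offsets. Note that $\theta$ is $\mathcal I$-measurable.

First, we show that the tube contains the right density of points.

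**Proposition A.2.** *We have $\mathbb E[\Xi\mid\mathcal I]=dw\otimes\nu_\theta$. If the design is separated, then almost surely no two points of $\Xi$ share a position $x$.*

*Proof.* In this proof only, $C$ may depend on $d$ and $\mathbb X$. A cube of diameter $n^{-1/d}$ holds at most $M$ points that are not $M$-crowded. Hence:
$$\text{a ball of radius }a\ge n^{-1/d}\text{ holds at most }CMna^d\text{ uncrowded points.}\tag{3}$$
Fix a continuous $f:\mathbb X\to[0,1]$. With $\varphi_b$ the $\mathcal N(0,b^2I)$ density on $\mathbb R^\gamma$, put
$$\rho_n^b=\frac1n\sum_if(x_i)\varphi_b(\theta(x_i)).$$
For any $b$, the crowded points contribute at most $\epsilon_M+o(1)$ to its mean. Let $\tilde\rho_n^b$ be the sum over the remaining points.

Take $b<b'$. Bound the density of $z$ by $1$, integrate over $z$, and then average over $A$:
$$\mathbb E(\tilde\rho_n^b-\tilde\rho_n^{b'})^2\le\frac1{n^2}\,\mathbb E\sum_{i,l\text{ uncrowded}}f(x_i)f(x_l)\,\Gamma(|x_i-x_l|),$$
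where, with $\psi(v)=(2\pi v)^{-\gamma/2}$,
$$\Gamma(a)=\psi(a^2+2b^2)-2\psi(a^2+b^2+b'^2)+\psi(a^2+2b'^2).$$
Since $\psi$ is convex and decreasing:
$$0\le\Gamma(a)\le C\min\{b^{-\gamma},\,a^{-\gamma},\,b'^2a^{-\gamma-2}\}\le C\min\{b^{-\gamma},\,\sqrt{b'}\,a^{-\gamma-1/2}\}.$$
Set $b=R\delta$. Use the first term of the last minimum for distances below $n^{-1/d}$, and the second on dyadic ranges above it. Equation 3 and $d>\gamma+1/2$ bound the mean square by $CM(R^{-\gamma}+\sqrt{b'})$.

For fixed $b'$, the variable $\rho_n^{b'}$ converges boundedly in probability to the convolution of $z\mapsto\nu_\theta(f)$ with $\varphi_{b'}$. That convolution tends to $\nu_\theta(f)$ in $L^1$ as $b'\to0$. Moreover, $\rho_n^{R\delta}=\int\varphi_R(w)f(x)\,d\Xi_n$. This converges in law jointly with $\nu_\theta(f)$, because Equation 2 controls the tails of $\varphi_R$ and the law of $\theta$ is fixed. Fatou's lemma gives:
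$$\mathbb E\Big|\int\varphi_R(w)f(x)\,d\Xi-\nu_\theta(f)\Big|\le2\epsilon_M+C\sqrt{MR^{-\gamma}}.$$
By translation invariance, $\mathbb E[\Xi\mid\mathcal I]=dw\otimes\mu$ for a random measure $\mu$. The conditional mean of the integral above is $\mu(f)$, for every $R$. Letting $R\to\infty$ and then $M\to\infty$ shows $\mu=\nu_\theta$.

For the second claim, fix an open ball $W$. If $w_i,w_l\in W$, then $|A(x_i-x_l)|\le\delta\operatorname{diam}W$. With Equation 2, this gives:
$$\mathbb P(w_i,w_l\in W\mid\text{design})\le C_Wn^{-2}|x_i-x_l|^{-\gamma}.$$
Discard the crowded points and those with a neighbor within $K\delta$. Sum over the remaining pairs using Equation 3. The probability that two points have offsets in $W$ and positions less than $\eta$ apart is at most
$$|W|\epsilon_M+C_WM(K^{-\gamma}+\eta^D)+o(1).$$
This event is open, so the bound passes to $\Xi$. Let $K\to\infty$, then $\eta\to0$, then $M\to\infty$. $\square$

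Given $\Xi$, let each point $(w,x)$ succeed independently with probability $h(w)$. Let $S$ be the *set* of positions of the successful points. It is almost surely finite, and $m(\theta)=\mathbb P(S=\emptyset\mid\theta)$. From here on, a set or tuple of positions is *independent* if it is affinely independent.

**Proposition A.3.** *There is a random measure $\Lambda\le(\int h)\,\nu_\theta$ such that, for every $j$ and every Borel $F\ge0$ that vanishes off the independent $j$-tuples:*
$$\mathbb E\Big[\sum_{\mathbf x\in S^j}F(\mathbf x)\ \Big|\ \theta\Big]=\mathbb E\Big[\int F\,d\Lambda^{\otimes j}\ \Big|\ \theta\Big].$$
*If the design is separated, then $\Lambda=(\int h)\,\nu_\theta$.*

*Proof.* For $c\in\mathbb R^\gamma$, let $H_c$ be the atomic measure that gives each position $x$ the mass
$$H_c\{x\}=1-\prod_{w:(w,x)\in\Xi}(1-h(w+c)).$$
Given $\Xi$, the set $S$ contains each position $x$ independently with probability $H_0\{x\}$. Put $\Lambda=\mathbb E[H_0\mid\mathcal I]$. We have $H_0(f)\le\int h(w)f(x)\,d\Xi$ for $f\ge0$, with equality when positions are distinct. Proposition A.2 now gives both claims about the size of $\Lambda$.

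For the identity, it suffices to treat a countable determining family of continuous $F$, compactly supported among the independent tuples. Given $\Xi$, the sum has mean $U(\Xi)=\int F\,dH_0^{\otimes j}$.

Let $L$ be a fresh copy of $\theta$. For an independent tuple $\mathbf x$, the vector $(L(x_1),\dots,L(x_j))$ has a Gaussian density $p_{\mathbf x}(\mathbf c)$, jointly continuous in $\mathbf x$ and $\mathbf c$. On the support of $F$, it is at most $C_Fe^{-a|\mathbf c|^2}$ for some $a>0$. This bound, applied to $\theta$ at finite $n$ and followed by Fatou's lemma, gives $\mathbb EU\le C_F\sup F\,(\int h)^j<\infty$.

Now average over large shears:
$$U_R:=\mathbb E_L\,U(S_{RL}\Xi)=\int F(\mathbf x)\,p_{\mathbf x}(\mathbf c)\prod_{i=1}^j\Lambda_R(dc_i,dx_i),\qquad\Lambda_R(dc,dx):=dc\,H_{Rc}(dx).$$
By shear invariance, $\mathbb E[U_R\mid\theta]=\mathbb E[U\mid\theta]$. Each $U_R$ averages variables distributed like $U$, so the family $(U_R)$ is uniformly integrable.

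For every box $Q$ and continuous $f$, the mean ergodic theorem gives $\int_QH_{Rc}(f)\,dc\to|Q|\Lambda(f)$ in $L^1$ as $R\to\infty$. Also, $\mathbb EH_c(\mathbb X)\le\int h$. Hence the finite measures $e^{-a|c|^2}\Lambda_R$ converge weakly, in probability, to $e^{-a|c|^2}dc\otimes\Lambda$. Their $j$-fold products converge as well. Since $p_{\mathbf x}$ integrates to $1$, we get $U_R\to\int F\,d\Lambda^{\otimes j}$ in probability, and therefore in $L^1$. $\square$

Next comes the sieve. A *flagging* of a set $K$ is a Borel family of independent sets, called *flagged*, with this property: whenever $j+1$ distinct points of $K$ span a flat of dimension $j-1$, some $j$ of them form a flagged set.

**Proposition A.4.** *Let $S\subset K$ be finite. Suppose it has $I_j$ independent $j$-subsets (with $I_0=1$), of which $I_j'$ are flagged. Then:*
$$\Big|\mathbf 1\{S=\emptyset\}-\sum_{j\ge0}(-1)^jI_j\Big|\le\sum_{j\ge2}(j+1)I_j'.$$

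*Proof.* The empty case is immediate, so fix $e\in S$. Pair each independent set $B$ whose affine span misses $e$ with $B\cup\{e\}$. Paired sets cancel in the alternating sum. Each unpaired set has at least two points, and its span contains a further point of $S$.

Consider a flat of dimension $j-1$ that contains $f>j$ points of $S$. Among these points, let there be $b$ independent $j$-subsets, $b'$ flagged $j$-subsets, and $N$ subsets of size $j+1$ that span the flat. Counting the ways to add one point to an independent set gives $b(f-j)\le(j+1)N$. Each of the $N$ sets contains a flagged set, so $N\le b'(f-j)$. Thus $b\le(j+1)b'$. Sum over flats. $\square$

**Proposition A.5.** *Consider a probability density supported on $K\subset\mathbb R^D$. Let $p_j$ be the probability that $j$ i.i.d. draws form a flagged set.*

*(a) Some flagging has $p_j\le4j(j-1)/(D+1)$ for all $j$.*

*(b) If the density is uniform on a convex body $K$, some flagging has $p_j\le e\,(4D^3)^j(\sqrt3/2)^D$ for $j\le D$.*

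*Proof.* (a) Let $v(x)$ be the unit vector along $(x,1)\in\mathbb R^{D+1}$. We minimize $\mathbb E\log|Qv|$ over matrices with $\det Q=1$.

Hyperplanes have probability zero. By compactness, some $\eta\in(0,1)$ therefore satisfies $\mathbb P(|v\cdot y|<\eta)\le1/(2D+2)$ for every unit vector $y$. We always have $|Qv|\ge\|Q\|^{-D}$, and $|Qv|\ge\eta\|Q\|$ outside one such event. Hence $\mathbb E\log|Qv|\ge\log\eta+\frac12\log\|Q\|$, and a minimizer exists. Put $u=Qv/|Qv|$. The first-order condition reads $\mathbb E\,uu^T=I/(D+1)$, so two draws have $\mathbb E(u\cdot u')^2=1/(D+1)$.

Flag an independent set when $\sum_{i\ne l}(u_i\cdot u_l)^2\ge1/4$. Markov's inequality gives the bound on $p_j$.

To see that this is a flagging, take $j+1$ points spanning a flat of dimension $j-1$. They satisfy a relation $\sum c_iu_i=0$, unique up to scale. The points are distinct, so at least three coefficients are nonzero. Remove the point $l$ whose nonzero coefficient is smallest in absolute value. The rest are independent, and
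$$\Big|\sum_{i\ne l}c_iu_i\Big|^2=c_l^2\le\frac12\sum_{i\ne l}c_i^2.$$
Their Gram matrix has an eigenvalue at most $1/2$. Its squared Frobenius distance from the identity is thus at least $1/4$.

(b) Let $\mathcal A$ consist of the $a\in[-2,2]^j$ with $\sum a_i=1$ for which either some $|a_i|=2$, or two coordinates have $|a_i|\ge1$. Flag an independent set when $\sum a_ix_i\in K$ for some $a\in\mathcal A$.

Given $j+1$ points as above, take their affine relation and again remove the point with the smallest nonzero coefficient. That point equals $\sum a_ix_i$, where $\sum a_i=1$ and at least two coordinates have $|a_i|\ge1$. If $\max|a_i|>2$, move $a$ toward $(1,0,\dots,0)$ until the maximum is $2$. By convexity, $\sum a_ix_i$ stays in $K$. So this is a flagging.

Normalize $K$ to have volume $1$ and centroid $0$. Then $-K\subset DK$, by the Minkowski–Radon inequality. The set $\mathcal A$ has a $D^{-2}$-net in the $\ell_1$ norm, consisting of at most $(4jD^2)^j$ of its own elements. For a flagged set, some element $a$ of the net satisfies $\sum a_ix_i\in K':=(1+1/D)K$. Note that $|K'|\le e$.

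Fix such an $a$. If $|a_i|=2$, then conditioning on the other points bounds the probability by $e2^{-D}$. Otherwise, condition on all but two points with $|a_i|\ge1$. Their two terms have densities $f_1,f_2\le1$, so $\|f_i\|_{3/2}\le1$. The sharp Young inequality (Beckner, 1975) states:
$$\iint f_1(x)f_2(y)f_3(x+y)\,dx\,dy\le(\sqrt3/2)^D\prod_{i=1}^3\|f_i\|_{3/2}.$$
Taking $f_3$ to be the indicator of a translate of $K'$ bounds the probability by $e(\sqrt3/2)^D$. Sum over the net. $\square$

**Theorem A.6.** *Let $\epsilon=C(\log(D+1))^{3/2}/\sqrt D$. For almost every $\theta$, we have $m(\theta)\ge e^{-V}-\epsilon$. For a separated design, $|m(\theta)-e^{-V}|\le\epsilon$. If $\nu$ is uniform on the convex body $\mathbb X$ and $V\le\sqrt D$, the same holds with $\epsilon=Ce^{-D/70}$.*

*Proof.* We may assume that $D$ is large and $\lambda(\theta)>0$. Apply Proposition A.5 to $\nu_\theta/\lambda$ on $K=\mathbb X\cap\{\theta=0\}$.

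The measure $\Lambda$ is absolutely continuous on the valley, so $\Lambda^{\otimes j}$-almost every tuple is independent when $j\le D+1$. Write $|\Lambda|\le V$ for its mass. For these $j$, Proposition A.3 gives:
$$\mathbb E[I_j\mid\theta]=\mathbb E\big[|\Lambda|^j\mid\theta\big]/j!,\qquad\mathbb E[I_j'\mid\theta]\le p_jV^j/j!.$$
There are no larger independent sets. Proposition A.4 and Taylor's theorem now yield:
$$\Big|m(\theta)-\mathbb E\big[e^{-|\Lambda|}\mid\theta\big]\Big|\le\mathcal E(V):=\frac{V^{D+2}}{(D+2)!}+\sum_{j=2}^{D+1}(j+1)\,p_j\frac{V^j}{j!}.\tag{4}$$
Moreover, $e^{-|\Lambda|}\ge e^{-V}$, with equality for a separated design. It remains to bound $\mathcal E$.

With flagging (a), the sum in Equation 4 is at most $4V^2(V+3)e^V/(D+1)$. Define $V_0$ by $e^{-V_0}=(\log D)^{3/2}/\sqrt D$. For $V\le V_0$, we get $\mathcal E(V)\le Ce^{-V_0}$, as required. For $V>V_0$, the lower bound is trivial. For the upper bound, replace $h$ by a rational multiple $\alpha h$ with $V_0-1\le\alpha V\le V_0$. This only increases the miss probability, so $m(\theta)\le e^{1-V_0}+\mathcal E(V_0)$.

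With flagging (b) and $V\le\sqrt D$, split the sum at $k=\lfloor D/(30\log D)\rfloor$. Since $\log(2/\sqrt3)>0.14$, the terms with $j\le k$ total at most
$$e\,(1+V)e^V(4D^3)^k(\sqrt3/2)^D\le e^{-0.04D+o(D)}.$$
For the others, use $p_j\le1$ and $V^j/j!\le(e\sqrt D/k)^j$. Together with the Taylor remainder, they total at most $e^{-D/60+o(D)}$. $\square$

## A.3 THE HIGH-RANK CASE

Let $\varphi$ and $\Phi$ be the standard normal PDF and CDF, and put $\bar\Phi=1-\Phi$. Let $G$ be a standard Gaussian vector.

**Proposition A.7.** *There is an absolute $y_0$ such that, for $y\ge y_0$ and any countable family of unit vectors $u_i$ and thresholds $y_i\ge y$:*
$$\mathbb P(G\cdot u_i\le y_i\text{ for all }i)\ge\exp\Big(-(1+e^{-y^2/4})\sum_i\bar\Phi(y_i)\Big).$$

*Proof.* Condition $\mathcal N(c,1)$ on $(-\infty,v]$. The mean, $c-\varphi(v-c)/\Phi(v-c)$, increases with $c$. It is negative at $c=0$ and, for large $v$, positive at $c=2\varphi(v)$. Let $f_v$ be the conditional density for the $c$ that makes the mean zero. For large $v$:
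$$f_v(v)=\frac{\varphi(v-c)}{\Phi(v-c)}\le\frac{\varphi(v)e^{2v\varphi(v)}}{\Phi(v-1)}<(1+e^{-v^2/4})\varphi(v).\tag{5}$$

By taking limits, we may assume the family is finite. By perturbing it in extra dimensions, we may assume the $u_i$ are linearly independent. Let $K_{\mathbf v}=\{x:x\cdot u_i\le v_i\text{ for all }i\}$, let $q(\mathbf v)=\mathbb P(G\in K_{\mathbf v})$, and put $\epsilon=e^{-y^2/4}$. Maximize the continuous function
$$J(\mathbf v)=-\log q(\mathbf v)-(1+\epsilon)\sum_i\bar\Phi(v_i)$$
over the compact set $\prod_i[y_i,\infty]$. We claim that every coordinate of a maximizer is infinite. Then $J\le0$, which is the proposition.

Suppose otherwise, and let $b=\mathbb E[G\mid G\in K_{\mathbf v}]$ at a maximizer. For each finite $v_i$, let $f_i$ be the density of $G\cdot u_i$ given $G\in K_{\mathbf v}$. Then $f_i(v_i)=\partial_i\log q$. Since $\partial_iJ\le0$, Equation 5 gives:
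$$f_i(v_i)\ge(1+\epsilon)\varphi(v_i)>f_{v_i}(v_i).$$
Marginals of log-concave functions are log-concave (Prékopa's theorem). So $f_i/\varphi$ is log-concave on $(-\infty,v_i]$, and therefore so is $f_i/f_{v_i}$. The set where $f_i>f_{v_i}$ is thus an interval ending at $v_i$. It follows that $f_i$ has the strictly larger mean, that is, $b\cdot u_i>0$.

On the other hand, the divergence theorem gives $b=-\sum_if_i(v_i)u_i$, summed over the finite $v_i$. Hence $|b|^2=-\sum_if_i(v_i)\,b\cdot u_i<0$, a contradiction. $\square$

**Theorem A.8.** *Let $\gamma\ge2$, and let $(w_i)$ be any stationary point process in $\mathbb R^\gamma$ of intensity at most $\lambda$. Give its points independent marks $a_i=t+sE_i$, and put $V=\lambda\kappa_\gamma\mathbb E(a_1)_+^{\gamma/2}$. Then:*
$$\mathbb P(|w_i|^2\ge a_i\text{ for all }i)\ge e^{-V}-C(\log\gamma)^{3/2}/\sqrt\gamma.$$

In particular, take $s=0$ and randomly translate a periodic arrangement. Equal balls of density $V$ then cover at most a fraction $1-e^{-V}+o(1)$ of space as $\gamma\to\infty$. Poisson centers attain $1-e^{-V}$.

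*Proof.* We may assume that $\gamma$ is large and $0<V\le\log\gamma$. Say that point $i$ *hits* if $|w_i|^2<a_i$.

First, we restrict the radii. If $s=0$, put $\bar a=t$. Otherwise, let $\bar a$ be the mode of the log-concave density $f(a)\propto a_+^{\gamma/2}\varphi((a-t)/s)$. Bounding the logarithm of the Gaussian factor by its tangent at $\bar a$ gives:
$$\log\frac{f(a)}{f(\bar a)}\le\frac\gamma2\Big(\log\frac a{\bar a}-\frac a{\bar a}+1\Big).$$
The ratio is therefore at most $e^{-\gamma/11}$ at both $\bar a/2$ and $2\bar a$. By log-concavity, the mass of $f$ beyond either point is at most that ratio. Delete the points whose marks lie outside $[\bar a/2,2\bar a]$. The expected number of hits among them is at most $2Ve^{-\gamma/11}$.

Next, we take the Gaussian step. Set
$$\eta^2=\frac{512\,\bar a\log\gamma}{\gamma^2},\qquad u=2\sqrt{\gamma\log\gamma},\qquad\tau=\tau(a)=\frac{\eta^2\gamma^2}a\in[256\log\gamma,\,1024\log\gamma].$$
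By stationarity, we may replace every $w_i$ by $w_i-\eta G$, with $G$ independent of the marked process. The standard chi-square tail bound gives $|G|^2\ge\gamma-u$ except with probability $1/\gamma$. On that event, a hit by $(w,a)$ implies:
$$|w-\eta G|^2<a+\eta^2(|G|^2-\gamma+u).\tag{6}$$
The terms in $|G|^2$ cancel, so Equation 6 describes a half-space:
$$G\cdot\frac w{|w|}>y(w,a):=\frac{|w|^2-a+\eta^2(\gamma-u)}{2\eta|w|}.$$

These half-spaces are typically all unlikely. For large $\gamma$, we have $a>\eta^2\gamma$, so $y$ increases with $|w|$. At $|w|^2=a(1-\tau/(2\gamma))$, the numerator is at least $a\tau/(4\gamma)$ and the denominator is at most $2a\sqrt\tau/\gamma$. Thus $y\ge\sqrt\tau/8\ge2\sqrt{\log\gamma}$ from this radius outward. The ball of this radius has at most $e^{-\tau/4}$ times the volume of the ball of radius $\sqrt a$. So, except with probability $V\gamma^{-64}$, every threshold is at least $2\sqrt{\log\gamma}$.

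Condition on the marked process, and apply Proposition A.7 followed by Jensen's inequality. The probability of no hit is at least
$$\exp\Big(-(1+1/\gamma)\,\mathbb E\sum_i\bar\Phi(y(w_i,a_i))\Big)-O(1/\gamma).$$

To compute the mean, integrate Equation 6 over $w$ first:
$$\int\bar\Phi(y(w,a))\,dw=\kappa_\gamma\,\mathbb E\big(a+\eta^2(|G|^2-\gamma+u)\big)_+^{\gamma/2}\le\kappa_\gamma a^{\gamma/2}\,\mathbb E\,e^{\tau(|G|^2-\gamma+u)/(2\gamma)}.$$
For $0\le c\le1/4$, we have $\mathbb E e^{c(|G|^2-\gamma)}\le e^{2\gamma c^2}$. The last expectation is therefore at most $e^{(\tau u+\tau^2)/(2\gamma)}$. So the probability of no hit is at least $e^{-(1+\epsilon)V}-O(1/\gamma)$, where $\epsilon=O((\log\gamma)^{3/2}/\sqrt\gamma)$. Finally, $e^{-(1+\epsilon)V}\ge e^{-V}-\epsilon$. $\square$

## A.4 COMBINING THE CASES

*Proof of Theorem 1.* Choose a subsequence that attains the lower or upper limit in question, and apply Proposition A.1. Along a further subsequence,
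$$m_n-m_*\to\mathbb E\big[r(\theta)\big(m(\theta)-e^{-V(\theta)}\big)\big].$$
Parts (ii) and (iii) follow from Theorem A.6, as does part (i) when $D\ge d/2$. When $\gamma>d/2$, apply Theorem A.8 conditionally on $\theta$, using Proposition A.1(c). $\square$

## A.5 NECESSITY AND SHARPNESS

Here we take $s=0$ and $\ell(w)=|w|^2$.

**Proposition A.9.** *Suppose a deterministic design satisfies $\limsup_nm_n\le m_*$ for $\gamma=d$, every $t>0$, and every prior. Then it is space-filling.*

*Proof.* Start from any subsequence. Pass to a further one along which, for each integer $M$, the points that are not $M$-crowded, weighted by $1/n$, converge weakly to a measure $\nu_M$. These measures increase to some $\nu_\infty$ of mass at most $1$.

Let $A$ have a density supported near the identity. Let $z=Ax_*$, where $x_*$ is independent of $A$ and has a continuous, compactly supported density $\pi$. Put $v=\kappa_dt^{d/2}/|\det A|$.

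Take a maximal set of crowded points more than $2n^{-1/d}$ apart. It has at most $n/M$ elements, and balls of radius $2n^{-1/d}$ around them cover all crowded points. So a crowded point beats the target with probability $O(1/M)$. Apply a union bound to the other points, then let $n\to\infty$ and $M\to\infty$. The hypothesis and Equation 1 give:
$$\mathbb E\int\big(1-e^{-v\nu(x)}\big)\pi(x)\,dx\le\mathbb E[v]\int\pi\,d\nu_\infty.$$
Divide by $t^{d/2}$ and let $t\to0$ to get $\int\pi\,d\nu\le\int\pi\,d\nu_\infty$. As $\pi$ is arbitrary and $\nu$ has mass $1$, we have $\nu_\infty=\nu$. Both defining conditions therefore hold along a further subsequence of every subsequence. Since the crowded fraction decreases in $M$, they hold along the whole sequence. $\square$

**Proposition A.10.** *Let $\nu$ be uniform on a convex body $\mathbb X$. For every $\gamma$, there are a space-filling design, a prior, and a target with $V\le1$ such that $\limsup_nm_n\le m_*-8^{-d}/4$.*

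*Proof.* Normalize $|\mathbb X|=1$. Take a Haar-random lattice of covolume $1$, translate it uniformly, scale it by $n^{-1/d}$, and keep its points in $\mathbb X$. Their number, divided by $n$, has mean $1$ and tends to $1$ almost surely, hence also in $L^1$. Add or delete points to get exactly $n$. By Equation 2 and truncation of $r$, this changes $m_n$ by $o(1)$. Each fixed lattice equidistributes and is uniformly discrete, so the design is space-filling.

Given $\theta$, the successful configurations form a convex set of volume $V_n/n$, where $V_n\to V(\theta)$ almost surely. Let it contain $N$ lattice points, and $P$ unordered pairs of them whose difference is a primitive lattice vector. By convexity, these pairs connect all $N$ points. Hence $\mathbf 1\{N\ge1\}\ge N-P$.

Siegel's (1945) formula says that the primitive vectors of a Haar-random lattice of covolume $1$ have mean measure $dx/\zeta(d)$. Thus $\mathbb EN=V_n$ and $\mathbb EP=V_n^2/(2\zeta(d))$. Since $1/\zeta(d)\le1-2^{-d}$, the upper limit of the miss probability given $\theta$ is at most
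$$1-V+(1-2^{-d})\frac{V^2}2\ \le\ e^{-V}-2^{-d}\frac{V^2}2+\frac{V^3}6.$$
At $V=2^{-d}$, the gain over $e^{-V}$ is $8^{-d}/3$. Choose $t$ and the prior so that $V(\theta)$ stays close to $2^{-d}$. $\square$
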